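# The Memory Price of Universality in One- and Two-Sample Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal one- and two-sample tests can match the best type-II error exponent without knowing the alternative. We ask how much memory this takes when the $N$ observations are read once, and determine the order of the number of states needed to come within $\epsilon$ of the optimal exponent. On a sample space with $d+1$ points, one-sample testing needs $\epsilon^{-d}\log N$ states, whereas $\epsilon^{-3/2}\log N$ suffice against any known alternative. Two-sample testing, with one sample read after the other, needs $\epsilon^{-2d}\log N$ states, and so does off-line change detection. On a general sample space, we consider alternatives whose log-likelihood ratios lie in the unit ball of a reproducing kernel Hilbert space. Under an embedding condition met by the Gaussian and Laplace kernels on a cube, the number of bits needed beyond $\log\log N$ is of order $\log(1/\epsilon)$ times the number of kernel eigenvalues above a constant multiple of $\epsilon$. The lower bounds hold for randomized, time-varying tests.

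## I. Introduction

In one-sample testing, we decide whether a sample was drawn from a given distribution $P$ or from some unknown $Q$. In two-sample testing, both distributions are unknown and we decide whether they agree. With the type-I error probability held below a constant, a test is judged by the exponential decay rate of its type-II error probability.

By this criterion, ignorance of the alternative is free. Hoeffding [1] showed that on a finite sample space a single test attains the Chernoff–Stein exponent $D(P\|Q)$ for every $Q$. Zhu, Chen, Chen, and Yang [2] obtained the same conclusion on $\mathbb R^d$ with the Maximum Mean Discrepancy (MMD). They also identified and attained the optimal exponent for two-sample testing and change detection, and found that it does not depend on the kernel. On finite spaces, a cost of universality does appear in the second-order term [3], [4].

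The kernel statistics in [2] are computed from the stored samples, and that paper notes that its argument does not reach the linear-time and block variants. Hoeffding's test keeps a count for every symbol, while a test that knows $Q$ follows a single sum. This suggests a question: *how much memory does a test need in order to be nearly optimal against all alternatives at once?*

Testing with finite memory goes back to Cover [5] and to Hellman and Cover [6]; see the survey [7]. That line of work mainly studies the limiting error probability as a function of the number of states, recently also for adversarial sources [8]. Tay, Tsitsiklis, and Win [9] showed that the Bayesian error of a tandem network, which is a time-varying machine of fixed size, decays subexponentially. For composite alternatives, [10] and [11] bound the memory needed for constant error probability. The closest lower-bound technique is that of Braverman, Garg, and Woodruff [12] for several simultaneous coin problems, again at constant error. To our knowledge, the memory needed to approach the optimal exponent universally has not been determined in any of the settings below.

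### A. Contributions

We measure memory by the number of states divided by $\log N$, and write $s(\epsilon)$ for the least value that permits a loss of at most $\epsilon$ in the exponent. The results are as follows.

| Problem | Memory |
|---|---|
| One-sample, known alternative | $s(\epsilon)=O(\epsilon^{-3/2})$ |
| One-sample, universal, $d+1$ points | $s(\epsilon)\asymp\epsilon^{-d}$ |
| Two-sample or change detection, $d+1$ points | $s(\epsilon)\asymp\epsilon^{-2d}$ |
| One-sample, Laplace kernel class on $[0,1]^d$ | $\log s(\epsilon)\asymp\epsilon^{-d/(d+1)}\log\frac1\epsilon$ |
| One-sample, Gaussian kernel class on $[0,1]^d$ | $\log s(\epsilon)\asymp(\log\frac1\epsilon)^{d+1}/(\log\log\frac1\epsilon)^d$ |

The first row serves as a benchmark. The last two are instances of a general theorem in terms of the kernel's eigenvalues.

All upper bounds come from one construction. The main work is in the lower bounds, which must show that the memory spent on the level constraint and the memory spent on universality *multiply*. We do so by building a process on accepted sequences that occupies only about $1/\log N$ of the states at a time. A nearly optimal test is then shown to track every log-likelihood ratio on those few states.

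### B. Paper Organization

Section II states the problems and Section III gives the two main tools. Sections IV and V treat one- and two-sample testing, Section VI treats change detection, and Section VII concludes. Two longer proofs are in the appendices.

Logarithms are natural. We write $Pf$ for $\mathbf E_Pf$ and $\|\cdot\|_1$ for twice the total variation distance. The letter $C$ denotes positive constants that may change from line to line and do not depend on $\epsilon$ or $N$. The relation $\asymp$ means equality up to such constants for all small $\epsilon$.

## II. Problem Statement

### A. One-Pass Tests

Let $z_1,\dots,z_N$ be observations in a Polish space $\mathcal X$. A *one-pass test with $S$ states* starts from a fixed state $M_0$ and updates
$$M_t=F_t(M_{t-1},z_t,U_t)\in\{1,\dots,S\},$$
where the $U_t$ are independent uniform random variables. Its decision is a function of $M_N$. The measurable maps $F_t$ are arbitrary and may depend on $N$, so the clock and the computation within a step are free.

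Fix a level $\alpha\in(0,1)$, and let $\beta_N$ denote the type-II error probability.

### B. One-Sample Testing

The observations are i.i.d. $\sim Q$, and $H_0:Q=P$ for a known $P$. The Chernoff–Stein lemma gives $D(P\|Q)$ as the best exponent. A sequence of level $\alpha$ tests is *$\epsilon$-optimal* over a class $\mathcal Q$ if
$$\liminf_{N\to\infty}-\frac1N\log\beta_N\ge D(P\|Q)-\epsilon\quad\text{for every }Q\in\mathcal Q. \tag{1}$$
If the $N$th test has $S_N$ states, we define
$$s(\epsilon)=\inf\ \limsup_{N\to\infty}\frac{S_N}{\log N},$$
where the infimum is over $\epsilon$-optimal sequences. All our lower bounds also hold with $\liminf$ in place of $\limsup$.

We write $\hat Q$ for the empirical measure and $\ell=\log(dP/dQ)$. When $\ell$ is bounded, a change of measure gives
$$\beta_N=e^{-ND(P\|Q)}\,\mathbf E_P\big[\mathbb 1\{\text{accept}\}\,e^{-N(\hat Q-P)\ell}\big]. \tag{2}$$

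### C. Two-Sample Testing

The stream consists of $n$ observations from $P$ followed by $m$ from $Q$, with $N=n+m$ and $n/N\to c\in(0,1)$. Both distributions are unknown, and the level constraint must hold whenever $P=Q$. The optimal exponent is [2]
$$D^*=\inf_R\ cD(R\|P)+(1-c)D(R\|Q).$$
For positive distributions on a finite space, the minimizer is $R^*\propto P^cQ^{1-c}$, and $D^*=-\log\sum_zP(z)^cQ(z)^{1-c}$. We define $\epsilon$-optimality over a class of pairs, and $s(\epsilon)$, with $D^*$ in place of $D(P\|Q)$.

## III. A Leaky Counter and a Surrogate Process

### A. A Tool for Achievability

The following test monitors a vector of running sums and passes its overflows to a counter of the cumulative-sum type [13].

**Lemma 1 (Leaky Counter).** *Let $a,q,K$ be positive integers, $r\in[-1,1]^K$, and $h=\lceil\log(N/\alpha)\rceil+2$. Let $\phi_t\in[-1,1]^K\cap q^{-1}\mathbb Z^K$ be a function of $(z_t,U_t)$. There is a one-pass test with at most $(16aq)^Kh+1$ states such that:*

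*a) if the $\phi_t$ are i.i.d. with $\mathbf E\|\phi_t-\mathbf E\phi_t\|_2^2\le1$ and $\|\mathbf E\phi_t-r\|_\infty\le1/a$, it rejects with probability at most $\alpha$;*

*b) if it accepts, then for every time interval $\mathcal I$,*
$$\Big\|\sum_{t\in\mathcal I}(\phi_t-r)\Big\|_\infty\le\frac{22|\mathcal I|}a+11a(h+4).$$

*Proof.* Keep a register $Z\in\mathbb R^K$ and a counter, both initially zero. At time $t$, add $\phi_t-r$ to $Z$. If now $\|Z\|_\infty\ge8a$, declare an overflow, reduce each coordinate modulo $1/q$ into $[0,1/q)$, and add one to the counter. At the end of each period of $a^2$ steps, lower the counter by two, stopping at zero. Reject if the counter ever reaches $h$.

At time $t$ we have $Z+tr\in q^{-1}\mathbb Z^K$. Each coordinate therefore takes at most $16aq$ values, which gives the number of states.

On acceptance, $\mathcal I$ contains at most $h+2+2|\mathcal I|/a^2$ overflows. Each reduction changes a coordinate by at most $8a+3\le11a$, and the values of $Z$ at the two ends of $\mathcal I$ differ by at most $16a$. This proves b).

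For a), suppose an overflow has just occurred. Another one within $a^2$ steps requires a partial sum of the $\phi_t-\mathbf E\phi_t$ to have Euclidean norm at least $8a-1-a\ge6a$. By the maximal inequality for martingales, this has probability at most $1/36$. Hence the number $O$ of overflows in a period satisfies $\mathbf P(O\ge1+j\mid\text{past})\le36^{-j}$, and
$$\mathbf E[e^{O}\mid\text{past}]\le\frac e{1-e/36}<e^2.$$
Rejection requires $\sum(O-2)\ge h-2$ over some run of consecutive periods. Ville's inequality and a union bound over the first period of the run bound its probability by $Ne^{-(h-2)}\le\alpha$. ∎

### B. A Tool for the Converse

Put $X_t=(z_t,U_t)$, and identify a distribution on $\mathcal X$ with its product with the law of $U_t$. Suppose a test accepts $R^{\otimes N}$ with probability at least $1-\alpha$. Let $\mu_t$ be the law of $M_t$ under $R^{\otimes N}$ conditioned on acceptance, and call
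$$A_t=\{u:\mu_t(u)\ge N^{-1/2}\}$$
the set of *active* states. Given $n\le N$, let $\operatorname{avg}$ denote the average over $t\in T=\{t:n/2\le t<n\}$. Set
$$\bar s=\frac{\operatorname{avg}|A_t|}{\log N}\le\frac S{\log N},\qquad\omega(y)=\min(|y|,y^2).$$
A test with more than $\log^2N$ states satisfies all our lower bounds when $N$ is large. In their proofs we therefore assume $S\le\log^2N$.

**Lemma 2 (Surrogate Process).** *Fix $\epsilon,c_0,D_0>0$ and distributions $Q^i,\tilde Q^i$, $0\le i\le K$. Assume that $\ell^i=\log(dR/dQ^i)$ and $\log(dR/d\tilde Q^i)$ are bounded in absolute value by $2$, and that $D(R\|Q^0)\ge D_0$. Let $n\ge c_0N$. Suppose the probability $\beta^i$ that the test accepts $(Q^i)^{\otimes n}\otimes(\tilde Q^i)^{\otimes(N-n)}$ satisfies*
$$-\log\beta^i\ge nD(R\|Q^i)+(N-n)D(R\|\tilde Q^i)-2\epsilon N,\qquad0\le i\le K. \tag{3}$$

*Then, for all large $N$ and every $J>0$, there is a law $\mathbb V$ for $X_1,\dots,X_N$ under which the conditional law $V_t$ of $X_t$ given the past is determined by $t$ and $M_{t-1}$. There are also real functions $\Lambda_t^i$ on the states, numbers $\gamma_t^i$, and sets $G_t$ of at most $J$ states, such that under $\mathbb V$:*

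*a) for $t\le n$, the variables $\Delta_t^i=\Lambda^i_{t-1}(M_{t-1})+\ell^i(z_t)-\Lambda_t^i(M_t)$ satisfy*
$$\mathbf E\,\omega(\Delta_t^i)\le\gamma_t^i,\qquad\mathbf E\big|\mathbf E[\Delta_t^i\mid M_t]\big|\le\gamma_t^i,$$
*and also $\mathbf E\|V_t-R\|_1\le\gamma_t^i$;*

*b) $\sum_{t\le n}\gamma_t^i\le C_0\epsilon|T|$ for each $i$;*

*c) $\operatorname{avg}\mathbb V(M_t\notin G_t)\le C_0(\epsilon+\bar s/J)$.*

*The constant $C_0$ depends only on $c_0$ and $D_0$, and in particular not on $K$.*

*Proof.* See Appendix A. ∎

Under $\mathbb V$, then, the data look nearly like null data, and a function of the state follows each cumulative log-likelihood ratio with small errors. Yet the state is usually confined to $O(\bar s)$ values. On a finite space, this can be compared with the spread of a random walk by Lindeberg's replacement method.

**Lemma 3.** *In Lemma 2, let $\mathcal X=\{0,1,\dots,d\}$, $K=d$, and $Q^0=Q^1$. Suppose that $\ell^i(z)=b\,\mathbb 1\{z=i\}+c_i$ for $1\le i\le d$, with constants $b\in(0,1]$ and $c_i$. Then, for small $\epsilon$ and all large $N$,*
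$$\bar s\ge C^{-1}\epsilon^{-d}.$$
*The constant and the range of $\epsilon$ depend only on $d$, $b$, $c_0$, and a positive lower bound on $\min_zR(z)$.*

*Proof.* Let $\xi(z)=(\mathbb 1\{z=i\})_{1\le i\le d}$, and let $Y_j$ be a sum of $j$ independent copies of $\xi(z)$ with $z\sim R$. With $\mathbf e_i$ the unit vectors, the multinomial law satisfies
$$\max_y\mathbf P(Y_j=y)\le C(j+1)^{-d/2},\qquad\|\mathcal L(Y_j+\mathbf e_i)-\mathcal L(Y_j)\|_1\le\frac C{\sqrt{j+1}}. \tag{4}$$
The first bound is the local limit theorem. For the second, condition on the other coordinates. The $i$th coordinate is then binomial with a random number $j'$ of trials. By unimodality, its distance from its unit shift is twice its largest atom, which is at most $C/\sqrt{j'+1}$. Averaging over the binomial variable $j'$ gives the bound.

Define $\Lambda_t(u)=b^{-1}(\Lambda_t^i(u)-tc_i)_{1\le i\le d}$ and abbreviate $\Lambda_t(M_t)$ to $\Lambda_t$. Then
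$$\Lambda_t+b^{-1}\Delta_t=\Lambda_{t-1}+\xi(z_t),\qquad\Delta_t=(\Delta^i_t)_{1\le i\le d}.$$

Fix $t\in T$. Let $G$ be the union of the cubes of side $3$ centered at the points $\Lambda_t(u)$, $u\in G_t$. Let $\Upsilon$ be a sum of three independent uniform vectors on $[-\frac12,\frac12]^d$, and put
$$\varphi_j(y)=\mathbf P(y+Y_j+\Upsilon\in G).$$
Then $\varphi_0=1$ at the centers. By (4), $\varphi_L\le CJL^{-d/2}$ everywhere.

Differentiating a convolution with the uniform density produces a unit difference in that coordinate. Moving one such difference onto the law of $Y_j$ and using (4), we see that all first and second partial derivatives of $\varphi_j$ are bounded by $C/\sqrt{j+1}$. Hence
$$|\varphi_j(y+v)-\varphi_j(y)-\nabla\varphi_j(y)\cdot v|\le\frac C{\sqrt{j+1}}\sum_i\omega(v_i).$$

Let $\tau=t-j$, and apply this with $y=\Lambda_\tau$ and $v=\Delta_\tau/b$. Since $\nabla\varphi_j(\Lambda_\tau)$ is a function of $M_\tau$, Lemma 2a) controls both the linear term and the remainder:
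$$\big|\mathbf E\varphi_j(\Lambda_\tau)-\mathbf E\varphi_j(\Lambda_{\tau-1}+\xi(z_\tau))\big|\le\frac C{\sqrt{j+1}}\sum_i\gamma_\tau^i.$$
Next replace $z_\tau$ by an independent draw from $R$. The function $z\mapsto\varphi_j(y+\xi(z))$ has oscillation at most $C/\sqrt{j+1}$, so the bound on $\|V_\tau-R\|_1$ gives an error of the same form. After the replacement, the second expectation is $\mathbf E\varphi_{j+1}(\Lambda_{\tau-1})$. Summing over $0\le j<L$ yields
$$\mathbb V(M_t\in G_t)\le CJL^{-d/2}+C\sum_{j<L}\frac{\sum_i\gamma^i_{t-j}}{\sqrt{j+1}}.$$
Average over $t$ and use Lemma 2b) and c):
$$1-C_0(\epsilon+\bar s/J)\le CJL^{-d/2}+C\epsilon\sqrt L.$$
Take $J=4C_0\bar s$ and $L=\lfloor(4C\epsilon)^{-2}\rfloor$. For small $\epsilon$ this leaves $CJL^{-d/2}\ge1/4$, which is the claim. ∎

## IV. One-Sample Tests

### A. Finite Sample Spaces

We first record what is enough when the alternative is known.

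**Proposition 1.** *On any sample space, if $\mathcal Q=\{Q\}$ and $|\ell|\le1$, then $s(\epsilon)\le C\epsilon^{-3/2}$ with an absolute constant $C$.*

*Proof.* Let $\phi_t$ be the unbiased random rounding of $\ell(z_t)$ to an adjacent multiple of $1/q$. Apply Lemma 1 with $K=1$ and $r=D(P\|Q)$. On acceptance, $\sum_t\phi_t\ge N(r-22/a)-o(N)$. Hoeffding's lemma gives $\mathbf E e^{\phi_t-\ell(z_t)}\le e^{1/(8q^2)}$. By (2), the exponent is at least $r-22/a-1/(8q^2)$. Take $a=\lceil44/\epsilon\rceil$ and $q=\lceil\epsilon^{-1/2}\rceil$. ∎

**Theorem 1.** *Let $P$ be a positive distribution on $\{0,1,\dots,d\}$, $d\ge1$, and let $\mathcal Q=\{Q:|\log(P/Q)|\le1\}$. Then*
$$s(\epsilon)\asymp\epsilon^{-d}.$$

*Proof.* For the upper bound, use Lemma 1 with $\phi_t=\xi(z_t)$, $r=P\xi$, $q=1$, and $a=\lceil44d/\epsilon\rceil$. Acceptance implies $\|\hat Q-P\|_1\le\epsilon+o(1)$, and (2) gives (1).

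For the lower bound, let $Q^i\propto Pe^{-\mathbb 1\{z=i\}}$ for $1\le i\le d$. A log-likelihood ratio with oscillation at most one is bounded by one, so $Q^i\in\mathcal Q$. For large $N$, (1) implies (3) with $R=P$ and $n=N$. Lemma 3 applies with $b=1$. ∎

For $d\ge2$, universality is therefore strictly more expensive than testing against any one member of $\mathcal Q$. The bound on $\ell$ only fixes the scale of the loss: by (2), the same test loses at most $\epsilon\|\ell\|_\infty$ against every positive $Q$.

### B. Kernel Classes

Let $k$ be a continuous kernel on $\mathcal X$ with $k(x,x)\le1$ and reproducing kernel Hilbert space $\mathcal H_k$. We consider
$$\mathcal Q_k=\big\{Q:\ dQ\propto e^{-f}dP,\ \|f\|_{\mathcal H_k}\le1\big\},$$
the unit ball of a kernel exponential family [14]. This is the class naturally paired with the MMD. By (2), accepting only when the MMD between $\hat Q$ and $P$ is at most $\epsilon$ guarantees (1) on $\mathcal Q_k$.

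Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator of $k(z,\cdot)$ under $P$, with eigenfunctions $f_i$ orthonormal in $\mathcal H_k$. Thus $\operatorname{Cov}_P(f_i,f_j)=\lambda_i\mathbb 1\{i=j\}$, $\sum_if_i(x)^2\le1$, and $\sum_i\lambda_i\le1$. Assume $\lambda_1>0$ and write
$$K(\delta)=\#\{i:\lambda_i\ge\delta\}.$$
The lower bound uses an embedding condition of the kind common in kernel regression [15]:

**(A)** There is $\sigma\in(0,1)$ such that $\|f-Pf\|_\infty\le C\|f\|_{\mathcal H_k}^\sigma(\operatorname{Var}_Pf)^{(1-\sigma)/2}$ for all $f\in\mathcal H_k$.

**Theorem 2.** *Assume (A). For the class $\mathcal Q_k$ and all small $\epsilon$,*
$$C^{-1}K(C\epsilon)\log\frac1\epsilon\ \le\ \log s(\epsilon)\ \le\ CK(\epsilon/4)\log\frac1\epsilon.$$
*The upper bound holds without (A).*

*Proof.* The lower bound is proved in Appendix B. For the upper bound, let $K=K(\epsilon/4)\le4/\epsilon$ and $a=q=\lceil48\sqrt K/\epsilon\rceil$. Let $\phi_t$ be $(f_i(z_t))_{i\le K}$ rounded toward zero to multiples of $1/q$, so that $\|\phi_t\|_2\le1$. Apply Lemma 1 with $r=\mathbf E_P\phi_t$. Acceptance implies
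$$|(\hat Q-P)f_i|\le24/a+o(1),\qquad i\le K.$$

Given $f$ in the unit ball, write $f=f'+f''$, where $f'$ is its projection on the span of $f_1,\dots,f_K$. On acceptance, $|(\hat Q-P)f'|\le\epsilon/2+o(1)$. Moreover, $|f''-Pf''|\le2$ and $\operatorname{Var}_Pf''\le\epsilon/4$. Since $e^y\le1+y+2y^2$ for $|y|\le2$, we get $Pe^{-(f''-Pf'')}\le e^{\epsilon/2}$. Substituting both bounds in (2) gives (1). Finally, $s(\epsilon)\le(16a^2)^K$ and $a\le C\epsilon^{-3/2}$. ∎

**Example 1.** Let $P$ have a density on $[0,1]^d$ that is bounded above and away from zero. For the Laplace kernel, $\mathcal H_k$ is the Sobolev space of order $(d+1)/2$ [16]. The Gagliardo–Nirenberg inequality gives (A) with $\sigma=d/(d+1)$, and the approximation numbers of the Sobolev embedding give $\lambda_i\asymp i^{-(d+1)/d}$ [17]. Hence
$$\log s(\epsilon)\asymp\epsilon^{-d/(d+1)}\log(1/\epsilon).$$

**Example 2.** For the same $P$, the space of the Gaussian kernel embeds continuously in the preceding one, so (A) holds again. On an interval with Lebesgue measure, the eigenvalues of the Gaussian integral operator satisfy $\log(1/\lambda_i)\asymp i\log i$ for large $i$ [18]. On the cube they are products of these. The density changes them by bounded factors, and centering changes $K(\delta)$ by at most one. Therefore $K(\delta)\asymp(\log\frac1\delta/\log\log\frac1\delta)^d$, and
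$$\log s(\epsilon)\asymp\frac{(\log(1/\epsilon))^{d+1}}{(\log\log(1/\epsilon))^d}.$$

**Remark 1.** The test in Theorem 2 can be run without a clock. Round $r$ to multiples of $1/a$ and store the time modulo $a^2$. After a constant-factor increase of $a$, the guarantees are unchanged and the number of states gains a factor $a^2$. This does not affect the order of $\log s(\epsilon)$.

## V. Two-Sample Tests

A two-sample test must remember the first distribution while it examines the second. The next theorem shows that this squares the price.

**Theorem 3.** *Let $\mathcal X=\{0,1,\dots,d\}$, $d\ge1$, and consider all pairs of positive distributions with $|\log(P/Q)|\le1$. Then*
$$s(\epsilon)\asymp\epsilon^{-2d}.$$

*Proof.* **Upper bound.** Let $a=\lceil22d/\epsilon\rceil$ and $n_0=\lceil8a^2/\alpha\rceil$. Average $\xi(z_t)$ over the first $n_0$ observations, and round the coordinates to the nearest multiples of $1/a$. Call the result $r$. This phase uses a number of states independent of $N$.

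Store $r$, which takes at most $(a+1)^d$ values. Run Lemma 1 at level $\alpha/2$ on the rest of the stream, with $\phi_t=\xi(z_t)$ and $q=1$. Under any null $R$, Chebyshev's inequality gives $\|r-R\xi\|_\infty\le1/a$ with probability at least $1-\alpha/2$. The test thus has level $\alpha$, and it uses $O(a^{2d}\log N)$ states.

Let $\hat P,\hat Q$ be the two empirical measures. Lemma 1b), applied to each sample, shows that acceptance implies $\|\hat P-\hat Q\|_1\le88d/a+o(1)$. With $\ell=\log(P/Q)$, we have
$$\log(P/R^*)=(1-c)\ell-D^*,\qquad\log(Q/R^*)=-c\ell-D^*.$$
The log-likelihood ratio of the alternative with respect to $(R^*)^{\otimes N}$ is therefore
$$-ND^*+Nc(1-c)(\hat P-\hat Q)\ell+o(N).$$
On the acceptance region this is at most $-N(D^*-\epsilon)+o(N)$, which proves $\epsilon$-optimality.

**Lower bound.** We show that many null distributions each require their own set of states. Write $\tau(R,R')=\frac12\|R-R'\|_1$. Choose a fixed neighborhood of the uniform distribution on which all probabilities are bounded away from zero and
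$$D(R\|R')\le\tfrac12(1-c)\,\tau(R,R').$$
It contains a set $\mathcal R$ of at least $C^{-1}\epsilon^{-d}$ distributions whose pairwise distances satisfy $\tau\ge8\epsilon/(c(1-c))$. Let $A_t^R$ denote the active states under the null $R$.

*Step 1: each null has many active states.* For $R\in\mathcal R$ and $1\le i\le d$, consider the pair
$$Q^i\propto Re^{-(1-c)\mathbb 1\{z=i\}},\qquad\tilde Q^i\propto Re^{c\,\mathbb 1\{z=i\}}.$$
It belongs to the class and has $R^*=R$, so $\epsilon$-optimality gives (3) for large $N$. Lemma 3 with $b=1-c$ yields
$$\operatorname{avg}|A_t^R|\ge C^{-1}\epsilon^{-d}\log N, \tag{5}$$
with one constant for all $R\in\mathcal R$.

*Step 2: the active sets are disjoint.* Suppose that $u\in A_t^R\cap A_t^{R'}$ for distinct $R,R'\in\mathcal R$ and some $t\in T$. Under $R$, the test reaches $u$ at time $t$ with probability at least $(1-\alpha)N^{-1/2}$. Under $R'$, it goes from $u$ to acceptance with at least the same probability. Hence it accepts the spliced law
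$$\mathbb S=R^{\otimes t}\otimes(R')^{\otimes(N-t)}$$
with probability at least $(1-\alpha)^2/N$.

Let $B=\{z:R(z)>R'(z)\}$, and take $P\propto R'e^{(1-c)\mathbb 1_B}$ and $Q\propto R'e^{-c\mathbb 1_B}$. This pair belongs to the class and has $R^*=R'$. Furthermore,
$$D(R\|P)-D(R'\|P)=D(R\|R')-(1-c)\tau(R,R')\le-\tfrac12(1-c)\tau(R,R').$$
Put $\mathbb Q=P^{\otimes n}\otimes Q^{\otimes m}$. Since $n/2\le t<n$, it follows that
$$D(\mathbb S\|\mathbb Q)\le N(D^*-2\epsilon)+o(N).$$
Under $\mathbb S$, the variable $\log(d\mathbb S/d\mathbb Q)$ is a sum of bounded independent terms. By Hoeffding's inequality, it exceeds its mean by $N^{2/3}$ with probability at most $e^{-N^{1/3}/C}$. Consequently,
$$\beta_N\ge e^{-D(\mathbb S\|\mathbb Q)-N^{2/3}}\Big(\frac{(1-\alpha)^2}N-e^{-N^{1/3}/C}\Big).$$
The estimates are uniform in $t$, and only finitely many pairs $(P,Q)$ arise. For large $N$ this contradicts $\epsilon$-optimality.

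The sets $A_t^R$, $R\in\mathcal R$, are thus disjoint for every $t\in T$. Summing (5) over $\mathcal R$ gives $S_N\ge C^{-1}\epsilon^{-2d}\log N$. ∎

**Remark 2.** The squaring is caused by the order of arrival. Suppose $n=m$ and the samples alternate as $x_1,y_1,x_2,y_2,\dots$. Hold $x_j$ for one step and apply Lemma 1 to $\phi_j=(\xi(x_j)-\xi(y_j))/2$, with $r=0$ and $q=2$. The argument for the upper bound above then gives $\epsilon$-optimality with $O(\epsilon^{-d}\log N)$ states.

## VI. Application to Off-line Change Detection

Under $H_0$, the stream is i.i.d. from an unknown distribution. Under $H_1$, the distribution changes from $P$ to $Q$ after an unknown time $n$, where $n/N\to c$ and $c$ lies in a given open subinterval of $(0,1)$. The optimal exponent is again $D^*$ [2]. We require a loss of at most $\epsilon$ for every such $c$ and every pair in Theorem 3.

**Corollary 1.** *On $\{0,1,\dots,d\}$, off-line change detection has $s(\epsilon)\asymp\epsilon^{-2d}$.*

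*Proof.* The test constructed for Theorem 3 uses neither $n$ nor $c$, and Lemma 1b) holds for all intervals simultaneously. This gives the upper bound. Conversely, for any fixed admissible $c$, a change detector is a two-sample test, so the lower bound of Theorem 3 applies. ∎

Knowing the location of the change therefore saves at most a constant factor in the number of states.

## VII. Conclusion and Discussion

On $d+1$ points, a loss of $\epsilon$ in the exponent requires $\log_2\log N+d\log_2(1/\epsilon)+O(1)$ bits for one-sample testing. For two-sample testing and change detection, $d$ is replaced by $2d$. For kernel classes, the number of eigenvalues above the scale $\epsilon$ plays the role of the dimension, up to a constant factor in the number of additional bits.

We have determined orders of growth, not leading constants. It also remains open whether (A) can be weakened, and what the two-sample analogue of Theorem 2 is, since the relevant spectrum then depends on the unknown null distribution.

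## Appendix A: Proof of Lemma 2

We begin by conditioning on acceptance, a standard device in strong converse proofs [19]. We then tilt the conditioned process toward $Q^0$ whenever a cap on its state probabilities allows it. Write $Q_t^i=Q^i$ for $t\le n$ and $Q_t^i=\tilde Q^i$ for $t>n$, and let $\ell^i_t=\log(dR/dQ^i_t)$.

### A. Construction

Let $v_t(u)$ be the probability of acceptance under $R$ from state $u$ at time $t$. Under $R^{\otimes N}$ conditioned on acceptance, the law of $X_t$ given a past with $M_{t-1}=u$ is
$$W_{t,u}=g_{t,u}R,\qquad g_{t,u}(x)=\frac{v_t(F_t(u,x))}{v_{t-1}(u)}.$$
With $\kappa_{t,u}=D(W_{t,u}\|R)$, the chain rule gives
$$\sum_t\sum_u\mu_{t-1}(u)\kappa_{t,u}\le\log\frac1{1-\alpha}. \tag{6}$$

Fix $\theta\in[N^{-1/4},1]$. We define $\mathbb V$ and its state laws $\nu_t$ recursively. Call step $t$ from state $u$ *tilted* if $t\le n$ and $e^4\theta\nu_{t-1}(u)\le\mu_{t-1}(u)$. Set
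$$V_{t,u}=\frac{e^{-\ell^0}\,W_{t,u}}{W_{t,u}(e^{-\ell^0})}\ \text{ on tilted steps},\qquad V_{t,u}=W_{t,u}\ \text{ otherwise}.$$
Tilting multiplies the density by at most $e^4$. So $\theta\nu_{t-1}\le\mu_{t-1}$ implies $\theta\nu_{t-1}(u)V_{t,u}\le\mu_{t-1}(u)W_{t,u}$ for every $u$. By induction,
$$\theta\nu_t\le\mu_t\quad\text{for all }t. \tag{7}$$
In particular, the test accepts with $\mathbb V$-probability one.

Let $p_t$ be the $\mathbb V$-probability that step $t$ is tilted. Put
$$\delta_t=\sum_u\nu_{t-1}(u)\kappa_{t,u},\qquad\zeta_t=\delta_t+\sqrt{\delta_t}.$$
By (6) and (7), $\sum_t\delta_t=O(N^{1/4})$. The Cauchy–Schwarz inequality then gives $\sum_t\zeta_t=o(N)$, uniformly in $\theta$.

### B. One-Step Estimates

Drop the indices $t,u$ for the moment. Pinsker's inequality gives $\|W-R\|_1\le\sqrt{2\kappa}$. Since $\mathbf E_W(\log g)^-\le\mathbf E_R(1-g)^+$, it also gives $\mathbf E_W|\log g|\le\kappa+\sqrt{2\kappa}$. Because $R(e^{-\ell^0})=1$ and $|\ell^0|\le2$, we have $|\log W(e^{-\ell^0})|\le C\sqrt\kappa$.

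Let $\rho=\log(dV/dR)$. On an untilted step, $\rho=\log g$. On a tilted step,
$$\rho+\ell^0=\log g-\log W(e^{-\ell^0}),\qquad\text{so}\qquad\mathbf E_V|\rho+\ell^0|\le C(\kappa+\sqrt\kappa).$$
Now use $D(V\|Q_t^i)=\mathbf E_V(\rho+\ell_t^i)$ and average over the state. With $\rho_t=\log(dV_t/dR)(X_t)$, we obtain
$$\mathbf E|\rho_t|+\mathbf E\|V_t-R\|_1\le C(p_t+\zeta_t), \tag{8}$$
$$\mathbf ED(V_t\|Q_t^i)-D(R\|Q_t^i)\le C(p_t+\zeta_t), \tag{9}$$
$$\mathbf ED(V_t\|Q_t^0)-D(R\|Q_t^0)\le-D_0p_t+C\zeta_t. \tag{10}$$

### C. Tracking the Likelihood Ratios

Let $\pi_t^i$ be the law of $M_t$ under the $i$th alternative. Set $\Lambda_t^i=\log(\nu_t/\pi_t^i)$ on the support of $\nu_t$, and zero elsewhere. Define
$$\Gamma_t^i=\Lambda_{t-1}^i(M_{t-1})+\ell_t^i(z_t)+\rho_t-\Lambda_t^i(M_t).$$
The first three terms form the log-likelihood ratio of $(M_{t-1},X_t)$ between $\mathbb V$ and the $i$th alternative. The last is the log-likelihood ratio of $M_t$, which is a function of that pair. Hence $\mathbf E[e^{-\Gamma_t^i}\mid M_t]\le1$. Since $y+e^{-y}-1\ge\omega(y)/3$,
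$$\mathbf E[\Gamma_t^i\mid M_t]\ge\tfrac13\mathbf E[\omega(\Gamma_t^i)\mid M_t]\ge0. \tag{11}$$

The law $\nu_N$ is supported on accepting states, so $\mathbf E\Lambda_N^i(M_N)=D(\nu_N\|\pi^i_N)\ge-\log\beta^i$. Telescoping and using (3),
$$0\le\sum_t\mathbf E\Gamma_t^i\le\sum_t\big[\mathbf ED(V_t\|Q_t^i)-D(R\|Q_t^i)\big]+2\epsilon N.$$
For $i=0$, (10) gives $\sum_tp_t\le3\epsilon N/D_0$ when $N$ is large. Then (9) gives $\sum_t\mathbf E\Gamma_t^i\le C\epsilon N$ for every $i$.

Finally, $\Delta_t^i=\Gamma_t^i-\rho_t$ and $\omega$ is $2$-Lipschitz. By (8) and (11), parts a) and b) hold for every $\theta$, with $\gamma_t^i=C(\mathbf E\Gamma_t^i+p_t+\zeta_t)$.

### D. Choice of $\theta$

Let $G_t=\{u:\nu_t(u)\ge1/J\}$, so that $|G_t|\le J$. Take $t\in T$. If $u\notin G_t$ and step $t+1$ from $u$ is not tilted, then $\mu_t(u)<e^4\theta/J$. By (7),
$$\nu_t(G_t^{\mathrm c})\le p_{t+1}+SN^{-1/4}+\sum_{u\in A_t}\frac{\mu_t(u)}\theta\,\mathbb 1\{\mu_t(u)<e^4\theta/J\},$$
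where the middle term accounts for the inactive states. For every $\theta$, the first two terms average to at most $C\epsilon$.

Now draw $\log\theta$ uniformly from $[-\frac14\log N,0]$. The expectation of the summand for a state $u$ is at most
$$\frac4{\log N}\int_{Je^{-4}\mu_t(u)}^\infty\frac{\mu_t(u)}{\theta^2}\,d\theta=\frac{4e^4}{J\log N}.$$
Hence for some $\theta$ the sum averages to at most $4e^4\bar s/J$. This proves c). ∎

## Appendix B: Proof of the Lower Bound in Theorem 2

We show that the state holds information of order $K$ about the observations of each dyadic age. The idea of splitting the information in a state by the age of the inputs comes from [12].

### A. The Alternatives

Apply Lemma 2 with $R=P$, $n=N$, and $dQ^0\propto e^{-f_1}dP$. This fixes $C_0$. For a large constant $C_1\ge1$ to be chosen, let
$$b=\sqrt{C_1\epsilon},\qquad K=K(C_1\epsilon),\qquad w_i=(f_i-Pf_i)/\sqrt{\lambda_i}.$$
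For $1\le i\le K$, take $dQ^i\propto e^{-bw_i}dP$. Since $b\le\sqrt{\lambda_i}$, these distributions belong to $\mathcal Q_k$. Their log-likelihood ratios are $\ell^i=bw_i+D(P\|Q^i)$ and are bounded by $2$. Condition (3) holds for large $N$.

The vector $w=(w_i)_{i\le K}$ has mean zero and identity covariance under $P$. Apply (A) to $\sum_iv_if_i/\sqrt{\lambda_i}$ for unit vectors $v$ to get
$$K\le\Theta:=\sup_x\|w(x)\|_2^2\le C\epsilon^{-\sigma}.$$
For a small constant $\eta\le1/C_0$, let $\mathcal D$ be the set of powers of two in $[\Theta(1+\log K),\,\eta/(2\epsilon)]$. When $\epsilon$ is small, $K\ge1$ and
$$|\mathcal D|\ge(1-\sigma)\log(1/\epsilon). \tag{12}$$

### B. Decomposition by Age

Fix $t\in T$ and put $t_0=t-2\max\mathcal D$. Let $\mathbb V'$ be the law under which $M_{t_0}$ is distributed as under $\mathbb V$, and the later inputs are i.i.d. $\sim P$. By step-by-step coupling, the total variation distance between $\mathbb V$ and $\mathbb V'$ on this window is at most $\sum_{t_0<j\le t}\gamma_j^0$. Its average over $t$ is at most $C_0\eta$.

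Let $Y=M_t$ if $M_t\in G_t$, and $Y=*$ otherwise. For $L\in\mathcal D$, let $B_L$ consist of the inputs at times in $(t-2L,t-L]$. Let $\mathcal F_L$ consist of $M_{t_0}$ and the inputs at times in $(t_0,t-2L]$. The blocks are consecutive and $Y$ takes at most $J+1$ values, so the chain rule under $\mathbb V'$ gives
$$\log(J+1)\ge\sum_{L\in\mathcal D}I(Y;B_L\mid\mathcal F_L). \tag{13}$$

Fix $L\in\mathcal D$ and define
$$Z=\frac1{\sqrt L}\sum_{t-2L<j\le t-L}w(z_j),\qquad Z^+=\frac1{\sqrt L}\sum_{t-2L<j\le t}w(z_j).$$
We estimate $Z^+$ from $(Y,\mathcal F_L)$ by
$$\hat Z_i=\frac{\Lambda_t^i(Y)-\Lambda_{t-2L}^i(M_{t-2L})-2LD(P\|Q^i)}{b\sqrt L},$$
with $\hat Z_i=0$ if $Y=*$. Let $\psi$ be truncation to $[-2,2]$, and write $\mathbf E'$ for expectation under $\mathbb V'$.

### C. The Estimate Is Correlated with the Block

When $Y\ne*$, we have $Z_i^+-\hat Z_i=(b\sqrt L)^{-1}\sum_j\Delta_j^i$, with the sum over $t-2L<j\le t$. Put $\bar\gamma=\sum_j\gamma_j^i$ and $\Delta'_j=\Delta_j^i\mathbb 1\{|\Delta_j^i|\le1\}$.

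Under $\mathbb V$, the past and the future are conditionally independent given $M_j$. The variables $\Delta_j'-\mathbf E[\Delta_j'\mid M_j]$ are therefore uncorrelated, and by Lemma 2a) their variances sum to at most $\bar\gamma$. The same lemma gives
$$\mathbf E|\Delta_j^i-\Delta_j'|\le\gamma_j^i,\qquad\mathbf E\big|\mathbf E[\Delta_j'\mid M_j]\big|\le2\gamma_j^i.$$
Thus $\mathbf E|\sum_j\Delta_j^i|\le\sqrt{\bar\gamma}+3\bar\gamma$. Since $\operatorname{avg}\bar\gamma\le2C_0L\epsilon\le1$, we obtain
$$\operatorname{avg}\frac{\mathbf E|\sum_j\Delta_j^i|}{b\sqrt L}\le4\sqrt{2C_0/C_1}.$$
Passing from $\mathbb V$ to $\mathbb V'$ and using Lemma 2c) for the event $Y=*$,
$$\operatorname{avg}\mathbf E'\big(\psi(\hat Z_i)-\psi(Z_i^+)\big)^2\le16\Big(C_0\eta+C_0\epsilon+\frac{C_0\bar s}J+\sqrt{\frac{2C_0}{C_1}}\Big).$$
Choose $\eta$ small, $C_1$ large, and $J=C_2\bar s$ with $C_2$ large, all depending only on $C_0$. For small $\epsilon$, the right side is then at most $1/16$.

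Under $\mathbb V'$, we have $\mathbf E'Z_i^+Z_i=\mathbf E'Z_i^2=1$ and $\mathbf E'(Z_i^+)^4\le12+2\Theta/L\le14$. Since $|\psi(y)-y|\le y^2/8$,
$$\mathbf E'\psi(Z_i^+)Z_i\ge1-\sqrt{14}/8\ge1/2.$$
The Cauchy–Schwarz inequality now gives
$$\operatorname{avg}\mathbf E'\psi(\hat Z_i)Z_i\ge1/4. \tag{14}$$

### D. From Correlation to Information

Let $\hat\Sigma=L^{-1}\sum_{t-2L<j\le t-L}w(z_j)w(z_j)^{\mathsf T}$. The inequality $e^{y-y^2/2}\le1+y+y^2/2$ holds for all real $y$. Applied to $y=v\cdot w(z_j)/\sqrt L$, it gives the standard self-normalized bound
$$\mathbf E'\exp\big(v\cdot Z-\tfrac12v^{\mathsf T}\hat\Sigma v-\tfrac12\|v\|_2^2\big)\le1\quad\text{for each fixed }v\in\mathbb R^K.$$
The block $B_L$ is independent of $\mathcal F_L$. By the Donsker–Varadhan formula, any $v$ that is a function of $(Y,\mathcal F_L)$ therefore satisfies
$$I(Y;B_L\mid\mathcal F_L)\ge\mathbf E'\big[v\cdot Z-\tfrac12v^{\mathsf T}\hat\Sigma v-\tfrac12\|v\|_2^2\big]. \tag{15}$$

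We use the matrix Chernoff inequality [20, Theorem 5.1.1] in the following form. If independent positive semidefinite $K\times K$ matrices have norm at most $\varrho$ and their means sum to the identity, then their sum has expected norm at most $e-1+\varrho\log K$. With $\varrho=\Theta/L$, this gives $\mathbf E'\|\hat\Sigma\|\le3$.

Take $v_i=\psi(\hat Z_i)/64$, so that $\|v\|_2^2\le K/1024$. By (14) and (15),
$$\operatorname{avg}I(Y;B_L\mid\mathcal F_L)\ge\frac K{256}-\frac K{512}=\frac K{512}.$$
Together with (12) and (13), this yields
$$\log(1+C_2\bar s)\ge\frac{1-\sigma}{512}\,K(C_1\epsilon)\log\frac1\epsilon$$
for all large $N$. The right side tends to infinity as $\epsilon\to0$, and $\bar s\le S_N/\log N$. The lower bound follows. ∎

## References

[1] W. Hoeffding, "Asymptotically optimal tests for multinomial distributions," *Ann. Math. Statist.*, 1965.

[2] S. Zhu, B. Chen, Z. Chen, and P. Yang, "Asymptotically optimal one- and two-sample testing with kernels," *IEEE Trans. Inf. Theory*, 2021; arXiv:1908.10037.

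[3] K. V. Harsha, J. Ravi, and T. Koch, "On the second-order asymptotics of the Hoeffding test and other divergence tests," arXiv:2403.03537.

[4] K. V. Harsha, J. Ravi, and T. Koch, "Second-order asymptotics of two-sample tests," arXiv:2601.09196.

[5] T. M. Cover, "Hypothesis testing with finite statistics," *Ann. Math. Statist.*, 1969.

[6] M. E. Hellman and T. M. Cover, "Learning with finite memory," *Ann. Math. Statist.*, 1970.

[7] T. Berg, O. Ordentlich, and O. Shayevitz, "Statistical inference with limited memory: A survey," arXiv:2312.15225.

[8] M. A. Managoli and V. M. Prabhakaran, "Memory constrained adversarial hypothesis testing," arXiv:2605.12063.

[9] W. P. Tay, J. N. Tsitsiklis, and M. Z. Win, "On the subexponential decay of detection error probabilities in long tandems," *IEEE Trans. Inf. Theory*, 2008.

[10] I. Diakonikolas, T. Gouleakis, D. M. Kane, and S. Rao, "Communication and memory efficient testing of discrete distributions," in *Proc. COLT*, 2019.

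[11] T. Berg, O. Ordentlich, and O. Shayevitz, "On the memory complexity of uniformity testing," arXiv:2206.09395.

[12] M. Braverman, S. Garg, and D. P. Woodruff, "The coin problem with applications to data streams," in *Proc. FOCS*, 2020.

[13] E. S. Page, "Continuous inspection schemes," *Biometrika*, 1954.

[14] B. Sriperumbudur, K. Fukumizu, A. Gretton, A. Hyvärinen, and R. Kumar, "Density estimation in infinite dimensional exponential families," *J. Mach. Learn. Res.*, 2017.

[15] S. Fischer and I. Steinwart, "Sobolev norm learning rates for regularized least-squares algorithms," *J. Mach. Learn. Res.*, 2020.

[16] H. Wendland, *Scattered Data Approximation*. Cambridge Univ. Press, 2005.

[17] D. E. Edmunds and H. Triebel, *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge Univ. Press, 1996.

[18] H. Widom, "Asymptotic behavior of the eigenvalues of certain integral equations. II," *Arch. Rational Mech. Anal.*, 1964.

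[19] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, 2020.

[20] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, 2015.
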